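# SMOOTH AND CRACKED OPTIMAL SHAPES IN CONTACT SHAPE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* A plane elastic body in frictionless contact with a rigid foundation is designed to minimize either the reciprocal energy of the contact pressure or the total potential energy. The contact boundary ranges over graphs with prescribed area and slope at most $C_1$. The load and the area of the gap are of a small order $\tau$. Near the foundation the body is homogeneous and is neither loaded nor clamped. Under a full contact condition we prove that, for $R\tau\le C_1\le k/\tau$ with suitable constants $R,k$, the optimal shape is unique, of class $C^{1,\beta}$ and independent of $C_1$. Its pressure is constant up to a relative error $O(\tau)$ with an explicit leading term. For $C_1=\kappa/\tau$ and $\tau\to0+$, the problem converges to a design problem for vertical cracks, each charged by the square of its length. Cracks appear above a critical value of $\kappa$, which is finite under an explicit condition on the tangential stresses.

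*Keywords*: shape optimization, contact problems, reciprocal energy, uniqueness and regularity of optimal shapes, cracks

*MSC 2020*: 49Q10, 74M15, 74P10, 49J45

## Introduction

A classical way of removing peaks of the contact pressure is to minimize an energy over contact boundaries enclosing a given volume. The total potential energy was proposed for this purpose in [3]. In [11] the optimality conditions were shown to describe an almost constant pressure. The reciprocal energy, i.e. half the squared dual norm of the contact stress, was used as a cost functional in [9] and in [8, Example 2.2].

The existence theory in [8] and [10] works with graphs whose slope is bounded by a constant $C_1$, introduced to obtain compactness. It provides a Lipschitz continuous minimizer, whose pressure is only known to belong to $H^{-1/2}$. Necessary optimality conditions do not show that this minimizer is regular or that the slope constraint is inactive. Nor do they single out a global minimizer, since the problem is not convex. We therefore ask: *what do the optimal shapes look like, and do they depend on $C_1$?* To our knowledge this has not been studied.

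We answer the question for both functionals when the load and the area of the gap are multiplied by a small factor $\tau$. There is no friction, and the part of the body near the foundation is homogeneous, possibly anisotropic, with no applied loads or supports. In (a) and (c) we also assume that the limit design is in full contact (condition $(\mathbb A)$ below).

(a) If $R\tau\le C_1\le k/\tau$, there is exactly one optimal shape. It is of class $C^{1,\beta}$ and does not depend on $C_1$. Its pressure is almost constant in the maximum norm, and the deviation is proportional, to leading order, to an explicit function $m$ of the tangential stresses.

(b) If $C_1=\kappa/\tau$, optimal bodies converge on subsequences to a rectangle with at most countably many vertical cracks. The cracks solve a limit design problem.

(c) There is $\kappa_*\in(0,\infty]$ such that the limit has no cracks for $\kappa<\kappa_*$ and has some for $\kappa>\kappa_*$. If $m$ is positive somewhere, then $\kappa_*<\infty$, so the order $1/\tau$ in (a) cannot be improved.

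The mechanism behind (c) is the stress driven surface instability of [2] and [7]. For strained films with surface tension, vertical cuts were incorporated into the energy in [4], and minimality thresholds for the flat film were found in [5]. We borrow from that theory the use of Lipschitz envelopes and of Hausdorff convergence of subgraphs. Our problem has no surface energy, and it is the unilateral condition that stabilizes the boundary: an oscillation must either be flattened elastically or leave a gap. Lemma 3.1 measures this alternative with the correct dependence on $C_1$.

Section 1 fixes the setting. A smooth stationary design is constructed in Section 2, and Section 3 shows that it is the unique global minimizer. Section 4 treats the critical slopes.

## 1. Formulation of the problem

Let $0<C_0<\gamma_1<\gamma_0<\gamma$. For a function $\alpha$ on $[a,b]$ with $|\alpha|\le C_0$ put
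$$\Omega(\alpha)=\{x\mid a<x_1<b,\ \alpha(x_1)<x_2<\gamma\}.$$
Further, let $\hat\Omega=\Omega(0)$, $\hat\Gamma=[a,b]\times\{0\}$ and $\Omega^+=(a,b)\times(\gamma_0,\gamma)$. We write $v|_\alpha(x_1)=v(x_1,\alpha(x_1))$. Integrals with no domain indicated are taken over $(a,b)$ with respect to $x_1$. We fix a smooth function $\chi=\chi(x_2)$ equal to $1$ near $(-\infty,C_0]$ and to $0$ near $[\gamma_1,\infty)$.

Let $\varepsilon(v)$ be the linearized strain, $\sigma(v)=\Lambda\varepsilon(v)$ the stress and $W(v)=\frac12\sigma(v):\varepsilon(v)$. Throughout the paper we assume:

(i) the elasticity coefficients defining $\Lambda$ are bounded, symmetric, uniformly positive definite on symmetric matrices, and constant for $x_2<\gamma_0$;

(ii) the clamped part $\Gamma_u$ is a non-empty open subset of the top side, and there is no friction;

(iii) the body forces $F$ and the tractions $P$ on the top and lateral sides are square integrable and vanish for $x_2<\gamma_0$.

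The work $L(v)$ of $F$ and $P$ is thus a bounded functional on $H^1(\Omega^+)^2$, independent of $\alpha$. For Lipschitz continuous $\alpha$ set
$$\mathbb V(\alpha)=\{v\in H^1(\Omega(\alpha))^2\mid v=0\text{ on }\Gamma_u\},\qquad K(\alpha)=\{v\in\mathbb V(\alpha)\mid v_2|_\alpha+\alpha\ge0\}.$$
Korn's inequality holds in $\mathbb V(\alpha)$ with one constant for all $\alpha$ with $|\alpha'|\le1$ (see [10]).

Given a *load factor* $\tau>0$, let
$$\mathscr J_\alpha(v)=\int_{\Omega(\alpha)}W(v)\,dx-\tau L(v).$$
Denote by $u(\alpha)$ and $q(\alpha)$ the minimizers of $\mathscr J_\alpha$ over $K(\alpha)$ and $\mathbb V(\alpha)$, respectively. The contact pressure $\lambda(\alpha)\ge0$, which solves the reciprocal variational formulation of [8], is characterized by
$$\int_{\Omega(\alpha)}\sigma(u(\alpha)):\varepsilon(v)\,dx=\tau L(v)+\langle\lambda(\alpha),v_2|_\alpha\rangle\quad\forall v\in\mathbb V(\alpha).$$
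Its reciprocal energy is
$$\tfrac12\|\lambda(\alpha)\|^2_{-1/2,\alpha}=\int_{\Omega(\alpha)}W(u(\alpha)-q(\alpha))\,dx=\mathscr J_\alpha(u(\alpha))-\mathscr J_\alpha(q(\alpha)).$$
Hence both cost functionals have the form
$$E(\alpha)=\mathscr J_\alpha(u(\alpha))-\theta\mathscr J_\alpha(q(\alpha)),$$
with $\theta=1$ for the *reciprocal energy* and $\theta=0$ for the *total potential energy*. We fix $\theta\in\{0,1\}$ and $C_2>0$, and study the problem
$$(\mathbb P)\qquad\text{minimize }E\text{ over }\ \mathscr U_{ad}=\Big\{\alpha\in C^{0,1}([a,b])\ \Big|\ 0\le\alpha\le C_0,\ |\alpha'|\le C_1,\ \int\alpha=\tau C_2\Big\}.$$
It has a solution whenever $\mathscr U_{ad}\ne\emptyset$ (see [8, Theorem 2.1 and Example 2.2] and [10]). The letters $c,C$ denote positive constants independent of $\tau$, $C_1$ and $\alpha$.

The reference state for small $\tau$ is defined by linear problems. For $t\in\mathbb R$ and $\mu\in L^2(a,b)$, let $y=y_\alpha[t,\mu]\in\mathbb V(\alpha)$ solve
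$$\int_{\Omega(\alpha)}\sigma(y):\varepsilon(v)\,dx=tL(v)+\int\mu\,v_2|_\alpha\quad\forall v\in\mathbb V(\alpha).\tag{1.1}$$
Put
$$q^0=y_0[1,0],\qquad z^0=y_0[0,1],\qquad u^0=q^0+p_0z^0,$$
where the constant pressure $p_0$ is determined by $\int u^0_2|_0=-C_2$. This is possible because $\int z^0_2|_0=2\int_{\hat\Omega}W(z^0)\,dx>0$. By Lemma 2.1 below, these fields are of class $C^1$ up to $\hat\Gamma$. The *full contact condition* reads
$$(\mathbb A)\qquad p_0>0\quad\text{and}\quad u^0_2<0\ \text{ on }\hat\Gamma.$$
Finally, with $\mathscr I_0(v)=\int_{\hat\Omega}W(v)\,dx-L(v)$, we define
$$m=\big(\sigma_{11}(u^0)^2-\theta\,\sigma_{11}(q^0)^2\big)\big|_0,\qquad\mathscr E^0=\mathscr I_0(u^0)-\theta\mathscr I_0(q^0).$$

## 2. A smooth stationary design

Let $s_{ijkl}$ be the coefficients of $\Lambda^{-1}$ for $x_2<\gamma_0$, and let $\Omega^-(\alpha)$ be the closure of $\Omega(\alpha)\cap\{x_2<\gamma_1\}$.

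**Theorem 2.1.** *Let $(\mathbb A)$ hold. There are $\beta\in(0,1)$ and $R>0$ such that for every sufficiently small $\tau$ there is a function $\alpha^*=\alpha^*_\tau>0$ with*
$$\int\alpha^*=\tau C_2,\qquad\|\alpha^*\|_{C^{1,\beta}([a,b])}\le R\tau$$
*and with the following properties. The fields $u^*=u(\alpha^*)$ and $q^*=q(\alpha^*)$ are bounded by $C\tau$ in $C^{1,\beta}(\Omega^-(\alpha^*))$, the pressure $\lambda^*=\lambda(\alpha^*)$ belongs to $C^{0,\beta}([a,b])$, and on the graph of $\alpha^*$*
$$u_2^*+\alpha^*=0,\qquad\lambda^*(1+\partial_2u^*_2)+W(u^*)-\theta W(q^*)=\mathrm{const}.\tag{2.1}$$
*As $\tau\to0+$, we have $\alpha^*/\tau\to-u_2^0|_0$ in $C^1([a,b])$, $\tau^{-2}E(\alpha^*)\to\mathscr E^0$, and*
$$\lambda^*=\tau p_\tau-\tfrac12s_{1111}\tau^2m+o(\tau^2)\quad\text{uniformly in }[a,b],\tag{2.2}$$
*with constants $p_\tau\to p_0$.*

The second relation in (2.1) is the stationarity condition. For $\theta=0$ it is a condition of the kind interpreted in [11]. To solve it we need a regularity estimate that includes the two lower corners.

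**Lemma 2.1.** *There are $\beta\in(0,1)$ and $\delta_0>0$ such that, if $\|\alpha\|_{C^{1,\beta}}\le\delta_0$, then $y=y_\alpha[t,\mu]$ satisfies*
$$\|y\|_{H^1(\Omega(\alpha))}+\|y\|_{C^{1,\beta}(\Omega^-(\alpha))}\le C(|t|+\|\mu\|_{C^{0,\beta}}).$$

P r o o f. Let $|t|+\|\mu\|_{C^{0,\beta}}\le1$. The $H^1$ bound follows from Korn's inequality. Away from the lower corners, the Hölder bound is the Schauder estimate for the traction problem [1]. It remains to consider a corner, say $(a,\alpha(a))$.

We use the following known result [13, Section 8.4]. For a fourth order elliptic operator with constant real coefficients in a plane angle of opening less than $\pi$, the Dirichlet problem has no singular exponents with real part in $[0,2]$. Consequently, by [12], a local $H^2$ solution $\phi$ of the homogeneous problem satisfies $|\nabla^2\phi(x)|\le C|x|^{\beta_0}\|\nabla^2\phi\|_{L^2}$ near the vertex, for some $\beta_0\in(0,1)$.

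Let $Q_r=(0,r)^2$. Suppose that $\bar y\in H^1(Q_r)^2$ solves the homogeneous elasticity system with our constant coefficients and is traction free on the two sides through the origin. Applying the above result to its Airy function gives
$$\int_{Q_\varrho}|\varepsilon(\bar y)|^2dx\le C(\varrho/r)^{2+2\beta_0}\int_{Q_r}|\varepsilon(\bar y)|^2dx,\qquad\varrho\le r.\tag{2.3}$$

Put $\beta=\beta_0/2$ and $D_r=\{0<x_1-a<r,\ 0<x_2-\alpha(x_1)<r\}$. Subtract from $y$ an affine field with stress $-\mu(a)e_2\otimes e_2$. For small $r$ the difference $\tilde y$ satisfies
$$\int_{D_r}\sigma(\tilde y):\varepsilon(v)\,dx=-\int_{D_r}(\mu(x_1)-\mu(a))\,\partial_2v_2\,dx$$
for all $v$ vanishing on the upper and right sides of $D_r$.

Let $\omega(r)=\int_{D_r}|\varepsilon(\tilde y)|^2dx$. After subtracting a rigid motion we have $\int_{D_r}|\nabla\tilde y|^2dx\le C\omega(r)$. The map $x\mapsto(x_1-a,x_2-\alpha(x_1))$ carries $D_r$ onto $Q_r$ and changes the coefficients by $O(\delta_0)$. Compare the transformed field with the field $\bar y$ as in (2.3) having the same values on the upper and right sides. The squared $L^2$ norm of the gradient of their difference is at most $C(\delta_0^2\omega(r)+r^{2+2\beta})$. Hence
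$$\omega(\varrho)\le C\big((\varrho/r)^{2+2\beta_0}+\delta_0^2\big)\omega(r)+Cr^{2+2\beta},\qquad\varrho\le r.$$
For small $\delta_0$, Campanato's iteration [6, Chapter III, Lemma 2.1] gives $\omega(r)\le Cr^{2+2\beta}$.

Korn's inequality on a dyadic sequence of the sets $D_r$ now yields a skew matrix $B$, $|B|\le C$, with $\int_{D_r}|\nabla\tilde y-B|^2dx\le Cr^{2+2\beta}$. By the rescaled Schauder estimate, on $D_r\setminus D_{r/2}$ we have $|\nabla\tilde y-B|\le Cr^\beta$, and the $C^{0,\beta}$ seminorm of $\nabla\tilde y$ there is at most $C$. These two bounds, valid for all small $r$, prove the assertion. $\square$

P r o o f o f T h e o r e m 2.1. The set
$$\mathscr C=\{(A,r)\mid\|A\|_{C^{1,\beta}}\le R,\ \|r\|_{C^{0,\beta}}\le R\}$$
is convex and compact in $C^1([a,b])\times C([a,b])$. Let $\tau R\le\delta_0\le1$. Given $(A,r)\in\mathscr C$, put
$$\alpha=\tau A,\qquad Q=y_\alpha[1,0],\qquad U=y_\alpha[1,p+\tau r],$$
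where $p\in\mathbb R$ is chosen so that $\int U_2|_\alpha=-C_2$. The coefficient of $p$ in this equation is $2\int_{\Omega(\alpha)}W(y_\alpha[0,1])\,dx$. It is at least $c$, as one sees by testing (1.1) with $\chi e_2$. Thus $|p|\le C$. Define
$$T(A,r)=\Big(-U_2|_\alpha,\ \big(-(p+\tau r)\partial_2U_2-W(U)+\theta W(Q)\big)\big|_\alpha\Big).$$
By Lemma 2.1, $T(A,r)$ is bounded in $C^{1,\beta}\times C^{0,\beta}$ by a constant independent of $R$. We take this constant for $R$, so that $T(\mathscr C)\subset\mathscr C$.

Pull (1.1) back to $\hat\Omega$ by the map $x\mapsto x+\chi(x_2)\alpha(x_1)e_2$, a diffeomorphism if $\delta_0$ is small. The resulting bilinear form depends continuously in norm on $\alpha\in C^1$. Hence $p$ and the pulled back fields $U,Q\in H^1(\hat\Omega)^2$ depend continuously on $(\alpha,\tau r)$. By Lemma 2.1 the fields also depend continuously in the $C^1$ norm near $\hat\Gamma$. So $T$ is continuous and has a fixed point by Schauder's theorem. The same continuity shows that $(p,U,Q)\to(p_0,u^0,q^0)$ along fixed points as $\tau\to0+$.

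By $(\mathbb A)$, the functions $\alpha^*=\tau A$ and $\lambda^*=\tau(p+\tau r)$ are positive for small $\tau$. Since $\tau U_2|_{\alpha^*}=-\alpha^*$, the field $\tau U$ solves the contact problem with pressure $\lambda^*$. The fixed point equation for $r$ is the second relation in (2.1), with the constant $\tau p$.

Only (2.2) remains. On $\hat\Gamma$ we have $\sigma_{12}(u^0)=0$ and $\sigma_{22}(u^0)=-p_0$, while $q^0$ is traction free. Therefore
$$W(u^0)+p_0\partial_2u_2^0=\tfrac12\big(s_{1111}\sigma_{11}(u^0)^2-s_{2222}p_0^2\big),\qquad W(q^0)=\tfrac12s_{1111}\sigma_{11}(q^0)^2.$$
Thus $r\to\frac12s_{2222}p_0^2-\frac12s_{1111}m$ uniformly, which gives (2.2). $\square$

R e m a r k 2.1. The lateral sides are free, so $m(a)=m(b)=0$. Unless $m\equiv0$, the relative oscillation of $\lambda^*$ is therefore exactly of order $\tau$.

## 3. Global optimality of the smooth design

We now compare $\alpha^*$ with all admissible shapes, including very steep ones.

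**Theorem 3.1.** *Let $(\mathbb A)$ hold. There are $k,c>0$ such that, if $0<\tau\le k$ and $R\tau\le C_1\le k/\tau$, then $\alpha^*\in\mathscr U_{ad}$ and*
$$E(\alpha)-E(\alpha^*)\ge\frac{c\,\tau}{\max\{1,C_1\}}\,\|\alpha-\alpha^*\|^2_{H^{1/2}(a,b)}\qquad\forall\alpha\in\mathscr U_{ad}.$$
*In particular, $\alpha^*$ is the only solution of $(\mathbb P)$, and the optimal pressure satisfies (2.2).*

The proof rests on two lemmas. For an interval $I$ put
$$[f]_I^2=\int_I\int_I\frac{|f(x)-f(y)|^2}{|x-y|^2}\,dx\,dy,\qquad[f]=[f]_{(a,b)}.$$
For $\delta\in(0,1]$, the *upper envelope* of $\eta\in C([a,b])$ is the $\delta$-Lipschitz function
$$\zeta(x)=\max_{y\in[a,b]}\big(\eta(y)-\delta|x-y|\big)\ge\eta(x).$$

**Lemma 3.1.** *Let $|\eta'|\le M$ with $M\ge1$, and let $f\in H^{1/2}(a,b)$. Then*
$$[\eta]^2\le3[f]^2+24M\|\eta-f\|_{L^1},\tag{3.1}$$
$$[\zeta]^2+\int(\zeta-\eta)\le C(\delta)\big(M^2[f]^2+M\|\eta-f\|_{L^1}\big).\tag{3.2}$$

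P r o o f. Put $d=|\eta-f|$. Then
$$|\eta(x)-\eta(y)|\le|f(x)-f(y)|+\min\{M|x-y|,d(x)\}+\min\{M|x-y|,d(y)\}.$$
Since $\int_{\mathbb R}\min\{M|s|,d\}^2s^{-2}ds=4Md$, we get (3.1).

Let $I$ be a component of $\{\zeta>\eta\}$ and let $h$ be the oscillation of $\eta$ on $\bar I$. For $x\in I$, the maximum defining $\zeta(x)$ is attained at a point $y$ with $\zeta(y)=\eta(y)$. Let $y'$ be the end point of $I$ between $x$ and $y$. Then
$$\eta(y')=\zeta(y')\ge\eta(y)-\delta|y-y'|=\zeta(x)+\delta|x-y'|,$$
so that $\zeta(x)-\eta(x)+\delta|x-y'|\le h$. Taking for $x$ the midpoint of $I$ gives $|I|\le2h/\delta$. Consequently
$$\int_I(\zeta-\eta)\le2h^2/\delta.$$

Since $h\le M|I|$, there are intervals $I^+,I^-\subset\bar I$ of length $h/(4M)$ containing a maximum point and a minimum point of $\eta|_{\bar I}$, respectively. We have $\eta(x)-\eta(y)\ge h/2$ on $I^+\times I^-$. Averaging over this set yields
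$$\frac h2\le\frac{4M}h\big(|I|\,[f]_I+\|d\|_{L^1(I)}\big).$$
With $|I|\le2h/\delta$ and Young's inequality, this gives
$$h^2\le256\,\delta^{-2}M^2[f]_I^2+16M\|d\|_{L^1(I)}.$$
Summing over the components, we obtain the bound for $\int(\zeta-\eta)$. The bound for $[\zeta]^2$ follows by applying (3.1) to $\zeta$ with $M=1$, since $\|\zeta-f\|_{L^1}\le\|d\|_{L^1}+\int(\zeta-\eta)$. $\square$

Let $\delta\le\frac12\min\{1,C_0\}$ be a small constant, to be fixed shortly, and let $R\tau\le\delta$. Consider a Lipschitz function $\alpha$, *with arbitrary Lipschitz constant*, such that
$$0\le\alpha\le\delta,\qquad\int\alpha=\tau C_2.\tag{3.3}$$
Put $\eta=\alpha-\alpha^*$, let $\zeta$ be its upper envelope, and set
$$\bar\alpha=\alpha^*+\zeta\ge\alpha,\qquad G=\Omega(\alpha)\setminus\Omega(\bar\alpha),\qquad Y^2=[\zeta]^2+|G|.$$
Then $|\bar\alpha'|\le1$. Since $\int\eta=0$, we have $\int\zeta=\int(\zeta-\eta)=|G|\le C$, and so $\|\zeta\|_{H^{1/2}}\le CY$.

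Extend $\zeta$ to $\mathbb R$ by even reflections, let $\varphi_s$ be a standard mollifier of width $s$, and put
$$\psi(x)=\chi(x_2)\,(\varphi_{x_2-\alpha^*(x_1)}*\zeta)(x_1),\qquad x\in\Omega(\alpha^*).$$
This is the usual lifting of traces. It satisfies $\psi|_{\alpha^*}=\zeta$, $|\nabla\psi|\le C\delta$ and $\|\nabla\psi\|_{L^2}\le CY$. We fix $\delta$ so that $|\nabla\psi|\le\frac12$. Then $\Phi(x)=x+\psi(x)e_2$ is a bi-Lipschitz map of $\Omega(\alpha^*)$ onto $\Omega(\bar\alpha)$, equal to the identity for $x_2\ge\gamma_1$.

With $u=u(\alpha)$ we define
$$V=u\circ\Phi-u^*,\qquad X^2=\|V\|^2_{H^1(\Omega(\alpha^*))}+\|\varepsilon(u)\|^2_{L^2(G)},\qquad w=u_2|_\alpha+\alpha\ge0.$$
The function $w$ is the gap after deformation. The first relation in (2.1) gives
$$V_2|_{\alpha^*}=w-\eta+\rho,\qquad\rho=\int_\alpha^{\bar\alpha}\varepsilon_{22}(u)\,dx_2,\qquad\|\rho\|_{L^1}\le XY.\tag{3.4}$$
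Note that (3.4) requires no Korn inequality in the rough set $G$.

**Lemma 3.2.** *Let $(\mathbb A)$ hold and let $\tau$ be small. For every Lipschitz function $\alpha$ satisfying (3.3),*
$$E(\alpha)-E(\alpha^*)\ge c\Big(X^2+\tau\int w\Big)-C\tau^2Y^2.$$

P r o o f. Write $y^\sharp=y\circ\Phi^{-1}$, and let $(y,\mu)$ be $(u^*,\lambda^*)$ or $(q^*,0)$. On $\Omega^-(\alpha^*)$ the coefficients are constant and $|\nabla y|\le C\tau$. A change of variables and Taylor's formula give
$$\mathscr J_{\bar\alpha}(y^\sharp)=\mathscr J_{\alpha^*}(y)+\int_{\Omega^-(\alpha^*)}H\cdot\nabla\psi\,dx+O(\tau^2Y^2),\qquad H_j=W(y)\delta_{2j}-\sigma_{ij}(y)\partial_2y_i.$$
The field $H$, a row of Eshelby's tensor, is divergence free and continuous in $\Omega^-(\alpha^*)$. Its flux through the free lateral sides vanishes. Its outward flux through the graph of $\alpha^*$ is $-(W(y)+\mu\,\partial_2y_2)\,dx_1$. We integrate by parts and replace $\zeta$ by $\eta$, at a cost $O(\tau^2|G|)$, to obtain
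$$\mathscr J_{\bar\alpha}(y^\sharp)=\mathscr J_{\alpha^*}(y)-\int\big(W(y)+\mu\,\partial_2y_2\big)\big|_{\alpha^*}\,\eta+O(\tau^2Y^2).\tag{3.5}$$

Extend $(q^*)^\sharp$ to $G$ as a constant along vertical lines. The extension belongs to $\mathbb V(\alpha)$, and its gradient in $G$ is bounded by $C\tau$. Hence
$$\mathscr J_\alpha(q(\alpha))\le\mathscr J_{\alpha^*}(q^*)-\int W(q^*)|_{\alpha^*}\,\eta+C\tau^2Y^2.\tag{3.6}$$

In $\Omega(\bar\alpha)$ we have $u=(u^*)^\sharp+V^\sharp$, so that
$$\begin{aligned}\mathscr J_\alpha(u)=\mathscr J_{\bar\alpha}((u^*)^\sharp)&+\Big\{\int_{\Omega(\bar\alpha)}\sigma((u^*)^\sharp):\varepsilon(V^\sharp)\,dx-\tau L(V)\Big\}\\&+\int_{\Omega(\bar\alpha)}W(V^\sharp)\,dx+\int_GW(u)\,dx.\end{aligned}$$
The second line is at least $cX^2$, by Korn's inequality in $\Omega(\bar\alpha)$. By a change of variables, the equation for $u^*$ and (3.4), the term in braces equals
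$$\int\lambda^*V_2|_{\alpha^*}+O(\tau XY)=\int\lambda^*(w-\eta)+O(\tau XY).$$
Together with (3.5) and (3.6), this yields
$$\begin{aligned}E(\alpha)-E(\alpha^*)\ge{}&cX^2+\int\lambda^*w-C\tau XY-C\tau^2Y^2\\&-\int\big(\lambda^*(1+\partial_2u_2^*)+W(u^*)-\theta W(q^*)\big)\big|_{\alpha^*}\,\eta.\end{aligned}$$
The last integral vanishes by (2.1), because $\int\eta=0$. We conclude by $\lambda^*\ge c\tau$ and Young's inequality. $\square$

P r o o f o f T h e o r e m 3.1. For small $k$, Theorem 2.1 gives $\alpha^*\in\mathscr U_{ad}$. Put $M=\max\{1,C_1\}$, so that $\tau M\le k\le1$. If $\alpha\in\mathscr U_{ad}$ and $h=\max\alpha$, integration from a maximum point gives
$$\tau C_2\ge\frac h2\min\Big\{\frac h{\|\alpha'\|_\infty},\frac{b-a}2\Big\}.\tag{3.7}$$
Hence (3.3) holds if $k$ is small.

Apply Lemma 3.1 to $\eta$, for which $|\eta'|\le2M$, with $f=-V_2|_{\alpha^*}$. The trace theorem gives $[f]\le CX$, and $\eta-f=w+\rho$ by (3.4). Therefore
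$$[\eta]^2+Y^2\le C\Big(M^2X^2+M\int w+MXY\Big).$$
Absorbing the last term and using $\tau M\le1$, we find
$$[\eta]^2+Y^2\le\frac{CM}\tau\Big(X^2+\tau\int w\Big).$$
Lemma 3.2 now gives
$$E(\alpha)-E(\alpha^*)\ge\frac\tau M\big(c[\eta]^2+(c-C\tau M)Y^2\big).$$
The coefficient of $Y^2$ is non-negative for small $k$. Since $\int\eta=0$, the seminorm $[\eta]$ controls $\|\eta\|_{H^{1/2}}$. $\square$

## 4. Critical slopes and the appearance of cracks

Let now $C_1=\kappa/\tau$ with $\kappa>0$ fixed. Constants may depend on $\kappa$. A notch of depth $h$ with maximal slope has area $\tau h^2/\kappa$, which is of the same order as the prescribed area $\tau C_2$. This leads to the following notions.

**Definition 4.1.** A *crack pattern* is a function $\ell\colon[a,b]\to[0,C_0]$ such that
$$|\ell|^2:=\sum_{a<\xi<b}\ell(\xi)^2+\tfrac12\big(\ell(a)^2+\ell(b)^2\big)<\infty.$$
We write $\alpha_n\to\ell$ if the sets $\{0\le x_2\le\alpha_n(x_1)\}$ converge to $\{0\le x_2\le\ell(x_1)\}$ in the Hausdorff metric.

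The open set $\Omega(\ell)$ is $\hat\Omega$ with at most countably many vertical segments removed. Only finitely many of them exceed any given positive height. Put
$$\mathbb W(\ell)=\{v\in H^1_{loc}(\Omega(\ell))^2\mid\varepsilon(v)\in L^2,\ v=0\text{ on }\Gamma_u\},\qquad\mathscr I_\ell(v)=\int_{\Omega(\ell)}W(v)\,dx-L(v).$$
By Korn's inequality, $\|\varepsilon(v)\|_{L^2}$ controls the $H^1$ norm on $\Omega^+$ and on each rectangle in $\Omega(\ell)$ reaching the top side. Thus $\mathbb W(\ell)$ is a Hilbert space. It is contained in $H^1(\Omega(\ell))^2$ if there are finitely many cracks. The vertical displacement has the trace
$$v_2|_0=v_2(\cdot,\gamma_0)-\int_0^{\gamma_0}\varepsilon_{22}(v)\,dx_2\in L^2(a,b).\tag{4.1}$$

Write $t^\pm=\max\{\pm t,0\}$. For $|\ell|^2\le\kappa C_2$ define
$$K_\kappa(\ell)=\Big\{v\in\mathbb W(\ell)\ \Big|\ \int(v_2|_0)^-+\frac{|\ell|^2}\kappa\le C_2\Big\},\qquad\mathscr E_\kappa(\ell)=\min_{K_\kappa(\ell)}\mathscr I_\ell-\theta\min_{\mathbb W(\ell)}\mathscr I_\ell.$$
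The limit problem is
$$(\mathbb P_\kappa)\qquad\text{minimize }\mathscr E_\kappa(\ell)\text{ over all crack patterns with }|\ell|^2\le\kappa C_2.$$
Condition $(\mathbb A)$ is not needed for the next result.

**Theorem 4.1.** *Let $\alpha_\tau$ solve $(\mathbb P)$ with $C_1=\kappa/\tau$. Then $(\mathbb P_\kappa)$ has a solution and $\tau^{-2}E(\alpha_\tau)\to\min\mathscr E_\kappa$ as $\tau\to0+$. Every sequence $\tau_n\to0+$ has a subsequence along which $\alpha_{\tau_n}$ converges to a solution of $(\mathbb P_\kappa)$.*

We prove a lower and an upper bound. Both use a reduction to finitely many cracks. For $v\in\mathbb W(\ell)$ and small $s>0$ put
$$\ell^s=(\ell-s)^+,\qquad v^s=\chi\,v(\cdot+se_2)+(1-\chi)v.$$
Then $\ell^s$ has finite support and $v^s\in\mathbb W(\ell^s)\subset\mathbb W(\ell)$. By the continuity of translations in $L^2$ and by (4.1),
$$v^s\to v\ \text{ in }\mathbb W(\ell),\qquad\|v^s_2|_0-v_2|_0\|^2_{L^2}=o(s)\quad\text{as }s\to0+.\tag{4.2}$$

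**Lemma 4.1.** *Let $\tau_n\to0+$ and let $\alpha_n$ be admissible for $\tau=\tau_n$, $C_1=\kappa/\tau_n$. Along a subsequence, $\alpha_n\to\ell$ for a crack pattern with $|\ell|^2\le\kappa C_2$, and*
$$\liminf_{n\to\infty}\tau_n^{-2}\mathscr J_{\alpha_n}(u(\alpha_n))\ge\min_{K_\kappa(\ell)}\mathscr I_\ell,\qquad\lim_{n\to\infty}\tau_n^{-2}\mathscr J_{\alpha_n}(q(\alpha_n))=\min_{\mathbb W(\ell)}\mathscr I_\ell.\tag{4.3}$$

P r o o f. (i) By Blaschke's theorem, a subsequence of the subgraphs converges to the subgraph of an upper semicontinuous function $\ell$. Take finitely many distinct points $\xi_i$ with $\ell(\xi_i)>0$. There are $\xi_i^n\to\xi_i$ with $\alpha_n(\xi_i^n)\to\ell(\xi_i)$, and
$$\alpha_n(x_1)\ge\big(\alpha_n(\xi^n_i)-\kappa|x_1-\xi_i^n|/\tau_n\big)^+.$$
The supports of these tent functions are disjoint for large $n$. Their union $Z_n\subset[a,b]$ has measure $O(\tau_n)$, and
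$$\liminf_{n\to\infty}\tau_n^{-1}\int_{Z_n}\alpha_n\ge\kappa^{-1}\sum_i\ell(\xi_i)^2,\tag{4.4}$$
where the points $a,b$ are counted with weight $\frac12$. Hence $|\ell|^2\le\kappa C_2$.

(ii) Let $v^n$ be $u(\alpha_n)/\tau_n$ or $q(\alpha_n)/\tau_n$. Comparison with the zero field bounds $\|\varepsilon(v^n)\|_{L^2}$. Every point of $\Omega(\ell)$ lies in an open rectangle that reaches the top side and is contained in $\Omega(\alpha_n)$ for large $n$. So a subsequence converges to some $v\in\mathbb W(\ell)$, weakly in $H^1_{loc}(\Omega(\ell))$ and in $H^1(\Omega^+)$.

The strains, extended by zero, converge to $\varepsilon(v)$ weakly in $L^2(\hat\Omega)$. Therefore
$$\liminf\tau_n^{-2}\mathscr J_{\alpha_n}(\tau_nv^n)\ge\mathscr I_\ell(v),$$
and integration along vertical lines shows that $v_2^n|_{\alpha_n}\rightharpoonup v_2|_0$ in $L^2(a,b)$.

In the contact case we have $\alpha_n/\tau_n\ge(v^n_2|_{\alpha_n})^-$. As $|Z_n|\to0$, it follows that
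$$C_2\ge\tau_n^{-1}\int_{Z_n}\alpha_n+\int(v^n_2|_{\alpha_n})^--o(1).$$
By (4.4), convexity and the arbitrary choice of the $\xi_i$, we get $v\in K_\kappa(\ell)$. This proves the lower bounds in both parts of (4.3).

(iii) Let $v$ minimize $\mathscr I_\ell$ over $\mathbb W(\ell)$, and let $\xi_i\in(a,b)$ be the positions of the cracks of $\ell^s$. Choose $\vartheta_i\in C_0^\infty(a,b)$ with disjoint supports and $\vartheta_i=1$ near $\xi_i$. The diffeomorphisms
$$\Psi_n(x)=x+\chi(x_2)\sum_i(\xi_i-\xi_i^n)\vartheta_i(x_1)e_1$$
of $\hat\Omega$ tend to the identity in $C^1$. The field $v^s\circ\Psi_n$ can jump only on the segments $\{\xi_i^n\}\times[0,\ell^s(\xi_i)]$, which lie outside $\Omega(\alpha_n)$ for large $n$. So it belongs to $\mathbb V(\alpha_n)$. Since $W\ge0$,
$$\limsup\tau_n^{-2}\mathscr J_{\alpha_n}(q(\alpha_n))\le\mathscr I_\ell(v^s).$$
It remains to let $s\to0+$. $\square$

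**Lemma 4.2.** *If $|\ell|^2\le\kappa C_2$ and $C_1=\kappa/\tau$, then $\limsup_{\tau\to0+}\tau^{-2}\min_{\mathscr U_{ad}}E\le\mathscr E_\kappa(\ell)$.*

P r o o f. Suppose first that $\ell$ has finite support, $\max\ell<C_0$, and $v\in K_\kappa(\ell)$ satisfies the constraint strictly. We claim that
$$\limsup_{\tau\to0+}\tau^{-2}\min_{\mathscr U_{ad}}E\le\mathscr I_\ell(v)-\theta\min_{\mathbb W(\ell)}\mathscr I_\ell.\tag{4.5}$$
The map $x_1\mapsto v(x_1,\cdot)\in L^2(0,\gamma)^2$ is uniformly continuous between consecutive cracks. Averaging $v^s$ over small $s$ with a smooth kernel, we may therefore assume that $\partial_2v_2$ is bounded for $x_2\le C_0$ and that $v_2|_0$ is bounded and piecewise continuous.

Choose $A\in C^1([a,b])$ and $d>0$ with $A\ge(v_2|_0)^-+d$ and $\int A<C_2-|\ell|^2/\kappa$. Put
$$\tilde\alpha_\tau(x_1)=\max\Big\{\tau A(x_1),\ \max_\xi\big(\ell(\xi)-\kappa|x_1-\xi|/\tau\big)\Big\}+c_\tau,$$
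where the constant $c_\tau\in[0,C\tau]$ makes $\int\tilde\alpha_\tau=\tau C_2$. For small $\tau$ we have $\tilde\alpha_\tau\in\mathscr U_{ad}$, $\Omega(\tilde\alpha_\tau)\subset\Omega(\ell)$ and
$$\tilde\alpha_\tau+\tau v_2|_{\tilde\alpha_\tau}\ge(1-C\tau)\tilde\alpha_\tau-\tau(v_2|_0)^-\ge\tau(d-C\tau A)\ge0.$$
Thus $\tau v\in K(\tilde\alpha_\tau)$ and $\mathscr J_{\tilde\alpha_\tau}(u(\tilde\alpha_\tau))\le\tau^2\mathscr I_\ell(v)$. Since $\tilde\alpha_\tau\to\ell$, the second part of (4.3) gives (4.5).

Now let $\ell$ be arbitrary and let $v$ minimize $\mathscr I_\ell$ over $K_\kappa(\ell)$. If $\ell=0$, apply (4.5) to $tv$ and let $t\to1-$. If $\ell\ne0$, then $|\ell^s|^2\le|\ell|^2-cs$ for small $s$, with $c$ depending on $\ell$. For fixed $d>0$, the inequality $(|t|-d)^+\le t^2/(4d)$ and (4.2) give
$$\int(v_2^s|_0+d)^-\le\int(v_2|_0)^-+o(s).$$
Hence (4.5) applies to $\ell^s$ and $v^s+d\chi e_2$ for small $s$. The minimum over $\mathbb W(\ell^s)$ is not smaller than that over $\mathbb W(\ell)$. Letting $s\to0+$ and then $d\to0+$ finishes the proof. $\square$

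P r o o f o f T h e o r e m 4.1. Let $\ell$ be the limit of a subsequence given by Lemma 4.1. For every pattern $\ell'$ with $|\ell'|^2\le\kappa C_2$, the two lemmas give
$$\mathscr E_\kappa(\ell)\le\liminf\tau_n^{-2}E(\alpha_{\tau_n})\le\limsup\tau_n^{-2}E(\alpha_{\tau_n})\le\mathscr E_\kappa(\ell').$$
All assertions follow. $\square$

It remains to decide when the solutions of $(\mathbb P_\kappa)$ have cracks.

**Theorem 4.2.** *Let $(\mathbb A)$ hold and let $k$ be as in Theorem 3.1. There is $\kappa_*\in[k,\infty]$ with the following properties.*

(a) *If $\kappa<\kappa_*$ and $\alpha_\tau$ solves $(\mathbb P)$ with $C_1=\kappa/\tau$, then $\max\alpha_\tau\to0$ and $E(\alpha_\tau)=E(\alpha^*_\tau)+o(\tau^2)$.*

(b) *If $\kappa>\kappa_*$, there is $c>0$ such that for all small $\tau$ and all $C_1\ge\kappa/\tau$, every solution $\alpha$ of $(\mathbb P)$ satisfies*
$$E(\alpha)\le E(\alpha^*_\tau)-c\tau^2,\qquad\max\alpha\ge c,\qquad\|\alpha'\|_\infty\ge c/\tau.$$

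(c) *If $\max m>0$, then $\kappa_*\le C_\Lambda\,p_0/\max m$, where $C_\Lambda$ depends only on the elasticity coefficients near the foundation.*

P r o o f. The field $u^0$ minimizes $\mathscr I_0(v)-p_0\int v_2|_0$, and every $v\in K_\kappa(0)$ satisfies $\int v_2|_0\ge-C_2$. By $(\mathbb A)$, $u^0$ therefore minimizes $\mathscr I_0$ over $K_\kappa(0)$, so $\mathscr E_\kappa(0)=\mathscr E^0$.

The function $\nu(\kappa)=\min\mathscr E_\kappa\le\mathscr E^0$ is non-increasing. By Theorems 2.1, 3.1 and 4.1, it equals $\mathscr E^0$ for $\kappa\le k$. Put
$$\kappa_*=\sup\{\kappa\mid\nu(\kappa)=\mathscr E^0\}.$$

(a) By Theorem 4.1 it suffices to show that $0$ is the only solution of $(\mathbb P_\kappa)$. Suppose that $\ell\ne0$ is another one, and let $\kappa<\kappa'<\kappa_*$. Then
$$\mathscr E^0\le\mathscr E_{\kappa'}(\ell)\le\mathscr E_\kappa(\ell)=\mathscr E^0.$$
So the minimizer of $\mathscr I_\ell$ over $K_\kappa(\ell)$ also minimizes it over $K_{\kappa'}(\ell)$, of which it is an interior point. By convexity it is the unconstrained minimizer. Hence
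$$\mathscr E^0=(1-\theta)\min_{\mathbb W(\ell)}\mathscr I_\ell\le(1-\theta)\mathscr I_0(q^0).$$
This contradicts $\mathscr I_0(u^0)>\mathscr I_0(q^0)$, which holds since $p_0>0$.

(b) The first inequality follows from $\nu(\kappa)<\mathscr E^0$, Theorems 2.1 and 4.1, and the monotonicity of $\min E$ in $C_1$. Let $h=\max\alpha$. If $h\le\delta$, Lemma 3.2 then forces $Y^2\ge c$. On the other hand, (3.1) applied to $\zeta$ with $f=0$ and $M=1$ gives $Y^2\le C(h+\tau)$. So $h\ge c$ in any case. The bound for the slope follows from (3.7).

(c) Let $m(\xi)=\max m$. By Remark 2.1, $\xi\in(a,b)$. Let $\ell$ consist of one crack of small length $h$ at $\xi$. Equip $\mathbb W(\ell)$ with the energy norm $(2\int_{\Omega(\ell)}W(v)\,dx)^{1/2}$, and denote the dual norm by $\|\cdot\|_*$.

For $y\in\{u^0,q^0,z^0\}$, let $\mathscr R_y(v)$ be the left side minus the right side of the equation (1.1) for $y$, evaluated at $v\in\mathbb W(\ell)$. Green's formula gives
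$$\mathscr R_y(v)=\int_0^h\sigma(y)(\xi,x_2)e_1\cdot[\![v]\!]\,dx_2,\qquad[\![v]\!]=v(\xi-,\cdot)-v(\xi+,\cdot).\tag{4.6}$$
Rigid motions have no jump. Korn's inequality, the trace theorem and scaling in the slit square $\Omega(\ell)\cap((\xi-h,\xi+h)\times(0,2h))$ therefore yield
$$\int_0^h|[\![v]\!]|\,dx_2\le Ch\|\varepsilon(v)\|_{L^2}.$$

Let $N$ be the dual norm of $v\mapsto\int_0^h[\![v_1]\!]\,dx_2$. Then $N\le Ch$. Testing with a rescaled fixed field that opens the crack gives $N^2\ge c_\Lambda h^2$, where $c_\Lambda>0$ depends only on the constant coefficients. Since $\sigma(y)$ is Hölder continuous and $\sigma_{12}(y)=0$ on $\hat\Gamma$,
$$\|\mathscr R_y\|_*^2=\sigma_{11}(y)(\xi,0)^2N^2+O(h^{2+\beta}).\tag{4.7}$$

Completing the square, we obtain
$$\min_{\mathbb W(\ell)}\mathscr I_\ell=\mathscr I_0(q^0)-\tfrac12\|\mathscr R_{q^0}\|_*^2.$$
In the same way, the minimum of $\mathscr I_\ell(v)-p_0\int v_2|_0$ over $\mathbb W(\ell)$ is
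$$\mathscr I_0(u^0)+p_0C_2-\tfrac12\|\mathscr R_{u^0}\|_*^2.$$
It is attained at $u^0+\psi$, where $\psi$ has norm $O(h)$ and is orthogonal to $\mathbb V(0)$. In particular, $\int\psi_2|_0=-\mathscr R_{z^0}(\psi)=O(h^2)$.

Choose $t=O(h^2)$ so that $v=u^0+\psi+tz^0$ satisfies
$$\int v_2|_0=-C_2+h^2/\kappa+h^3.$$
The trace theorem in the two rectangles on either side of $x_1=\xi$ gives $\|(\psi_2+tz_2^0)|_0\|_{L^4}=O(h)$. As $u_2^0\le-c$ on $\hat\Gamma$, we get $\int(v_2|_0)^+=O(h^4)$. Hence $v\in K_\kappa(\ell)$ for small $h$, and
$$\mathscr I_\ell(v)=\mathscr I_0(u^0)-\tfrac12\|\mathscr R_{u^0}\|_*^2+p_0h^2/\kappa+O(h^3).$$
By (4.7),
$$\mathscr E_\kappa(\ell)\le\mathscr E^0+\Big(\frac{p_0}\kappa-\frac{c_\Lambda}2\,m(\xi)\Big)h^2+O(h^{2+\beta}).$$
Thus $\nu(\kappa)<\mathscr E^0$ whenever $\kappa>2p_0/(c_\Lambda m(\xi))$. $\square$

R e m a r k 4.1. Let the material be isotropic for $x_2<\gamma_0$, and let $y=y_0[t,p]$ with a constant $p$. *If $\sigma_{11}(y)=0$ on $\hat\Gamma$, then $\sigma(y)=-p\,e_2\otimes e_2$ for $x_2<\gamma_0$.*

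Indeed, the Airy function $\phi$ of $\sigma(y)+p\,e_2\otimes e_2$ is biharmonic. It can be chosen to vanish with its gradient on the bottom and lateral sides, and by assumption $\partial_2^2\phi=0$ on $\hat\Gamma$. Its odd extension across $\hat\Gamma$ is therefore biharmonic, and it is analytic up to the line $x_1=a$.

The homogeneous Taylor polynomials of $\phi$ at $(a,0)$ are biharmonic, odd in $x_2$, and have double zeros on both axes. Such a polynomial has degree $n\ge4$ and, in polar coordinates, is a multiple of
$$r^n\Big(\frac{\sin n\vartheta}n-\frac{\sin(n-2)\vartheta}{n-2}\Big).$$
This function has no double zero at $\vartheta=\pi/2$. Hence $\phi=0$.

For such a material, $\theta=0$ and under $(\mathbb A)$, we obtain an exact alternative: *$\kappa_*=\infty$ if and only if $\sigma(u^0)=-p_0e_2\otimes e_2$ for $x_2<\gamma_0$.* Necessity follows from Theorem 4.2 (c). Conversely, for this stress the residual (4.6) vanishes on every crack. By (4.2), $u^0$ then minimizes $\mathscr I_\ell(v)-p_0\int v_2|_0$ for every pattern $\ell$, whence $\mathscr E_\kappa(\ell)\ge\mathscr E^0$.

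E x a m p l e 4.1. Let the whole body be homogeneous and isotropic, with a non-zero Poisson ratio. Choose the loads so that $q^0=-d\,\chi_0(x_2)e_2$, where $\chi_0$ is smooth, equals $1$ on $[0,\gamma_0]$ and vanishes near $\gamma$. If $d$ is slightly larger than $C_2/(b-a)$, then $p_0$ is small and positive, and $(\mathbb A)$ holds.

For both values of $\theta$ we have $m=p_0^2\sigma_{11}(z^0)^2|_0$. If this function vanished identically, Remark 4.1 and analyticity would make $z^0$ affine with $\partial_1z^0_1\ne0$. That is incompatible with $z^0=0$ on $\Gamma_u$. So $0<\kappa_*<\infty$ for both cost functionals. By Lemma 2.1, the same holds for all nearby loads satisfying (iii).

R e m a r k 4.2. For $k<\kappa<\kappa_*$ we have proved only that $\alpha^*_\tau$ is optimal up to $o(\tau^2)$. Notches whose depth tends to zero with $\tau$ are not excluded in this range. The uniqueness and regularity of optimal shapes with friction, or without $(\mathbb A)$, are not settled here.
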